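# A short convergence proof for the nonmonotone spectral memory gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Yu, Zang and Liu for their nonmonotone spectral memory gradient method. The objective is assumed to be continuously differentiable and, on the initial level set, to be bounded below with a Lipschitz gradient. The nonmonotone line search is handled by a single induction, and the search direction by a single computation. The proof also bounds the sum of the squared gradient norms by an explicit constant that is independent of the spectral parameters and the memory length.

*Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Unconstrained optimization, memory gradient method, nonmonotone line search, global convergence.

## 1. Introduction

The problem studied in this note is

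$$\min f(x),\quad x\in\mathbb R^n. \tag{1}$$

Throughout, $f$ is a continuously differentiable function on $\mathbb R^n$, $g=\nabla f$, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

Spectral methods for (1) go back to Barzilai and Borwein [1]. They scale the search direction by a quotient formed from the last step, and are usually paired with a nonmonotone line search such as that of [4]. Birgin and Martínez [2] applied this scaling to conjugate gradient directions. Yu, Zang and Liu [12] applied it to a memory gradient direction of Narushima and Yabe [8] (see [6] for the origin of such directions), with an acceptance test adapted from Toint's trust region method [11]. Their main result [12, Theorem 1] is that $\|g_k\|\to0$ if $f$ is bounded below on the initial level set and $g$ is Lipschitz on an open set containing it.

The proof in [12] is the only one we know for this algorithm. General theories of nonmonotone line searches exist [3, 10], but to apply them one must still estimate the direction and control the relaxation of the Armijo test. We keep the classical outline used in [12], which combines an angle bound, a stepsize bound and summability of the predicted decreases (compare Zoutendijk's theorem [9, Theorem 3.2]). Each of the three parts is simplified.

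* **Summability.** In [12], following Toint's technique, a chain of reference iterations is built backwards from each iterate, and the decrease is telescoped along the chain. We reach the same kind of estimate without a chain. Once the accumulated required decrease is added to $f(x_k)$, the acceptance test says only that the new value does not exceed an earlier one.

* **The direction.** In [12] there are two estimates, a sufficient descent bound involving $\theta_{\min}$ and a longer angle calculation involving $\theta_{\max}$. We replace both by one computation in which neither parameter occurs. The descent property of the direction comes from [8], and we claim no priority for the angle bound itself.

* **The stepsize.** In [12] the Lipschitz condition is integrated along the segment leading to a rejected trial point. One then needs to know that the segment lies where the condition holds, which is not checked there; compare the neighborhood hypothesis in [5, Assumption 4.6]. We use the Lipschitz condition at just two points, both in the level set. The device is borrowed from the standard arguments for the existence of Wolfe steps; see [7] and [9, Lemma 3.1].

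Section 2 states the algorithm and proves the theorem, without using any result from the cited works. Section 3 records two consequences for computation.

## 2. The algorithm and its global convergence

We first recall the method of [12]. With the convention $d_{-1}=0$, its direction is

$$d_k=\theta_k(-g_k+\beta_kd_{k-1}),\qquad
\beta_k=\begin{cases}0,& g_k^Td_{k-1}\le0,\\[4pt]
\dfrac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\,\|d_{k-1}\|},& g_k^Td_{k-1}>0.\end{cases} \tag{2}$$

**Algorithm 2.1** ([12]).

*Step 0.* Fix $x_0\in\mathbb R^n$, an integer $M\ge1$, and constants $\varepsilon\ge0$, $\delta>0$, $0<\gamma<1$, $0<\sigma_1<\sigma_2<1$, $0<\theta_{\min}<\theta_{\max}$. Take $\theta_0\in[\theta_{\min},\theta_{\max}]$ and $k=0$.

*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* Form $d_k$ from (2) and take the trial stepsize $\lambda_k=-\delta g_k^Td_k/\|d_k\|^2$. Let $l(k)$ be the largest index that maximizes $f(x_j)$ over $\max\{k-M+1,0\}\le j\le k$.

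*Step 3.* Accept $\lambda_k$ if

$$\frac{f(x_i)-f(x_k+\lambda_kd_k)}{-\sum_{j=i}^{k}\lambda_jg_j^Td_j}\ge\gamma\qquad\text{for } i=l(k)\text{ or for } i=k. \tag{3}$$

Otherwise replace $\lambda_k$ by a number in $[\sigma_1\lambda_k,\sigma_2\lambda_k]$ and repeat this step.

*Step 4.* Put $s_k=\lambda_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$. If $s_k^Ty_k>0$, let $\theta_{k+1}$ be the point of $[\theta_{\min},\theta_{\max}]$ nearest to $\|s_k\|^2/s_k^Ty_k$. Otherwise let $\theta_{k+1}=\theta_{\max}$. Increase $k$ by one and return to Step 1.

The two quotients in (3) are called $\rho_{1,k}$ and $\rho_{2,k}$ in [12]. The convention $\rho_{1,0}=0$ made there gives the same test, since $l(0)=0$ and $\gamma>0$. We allow $\varepsilon=0$ so that the method can run indefinitely.

**Assumption 2.1.** Let $\mathcal L=\{x: f(x)\le f(x_0)\}$.

A1: $f_*:=\inf_{\mathcal L}f>-\infty$.

A2: There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

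These conditions are implied by those of [12], where A2 is required on an open set containing $\mathcal L$.

The first lemma says that $d_k$ makes an angle of at most $\pi/4$ with $-g_k$. In particular, the denominators in Steps 2 and 3 are positive.

**Lemma 1.** *If $g_k\ne0$, then $g_k^Td_k<0$ and*

$$\frac{(g_k^Td_k)^2}{\|d_k\|^2}\ge\frac12\|g_k\|^2. \tag{4}$$

*Proof.* Neither claim is affected by a positive scaling of $d_k$, so we may take $\theta_k=1$. Both are clear if $\beta_k=0$. Otherwise put $r=\beta_k\|d_{k-1}\|>0$. Clearing the denominator in (2) gives $\beta_kg_k^Td_{k-1}=\|g_k\|^2-r\|g_k\|$. Hence

$$-g_k^Td_k=r\|g_k\|>0,\qquad \|d_k\|^2=r^2+2r\|g_k\|-\|g_k\|^2=2r^2-(r-\|g_k\|)^2\le2r^2,$$

and (4) follows. □

**Lemma 2.** *Suppose that A2 holds, $x_k\in\mathcal L$ and $\|g_k\|>\varepsilon$. Then Step 3 ends after finitely many trials, and the accepted stepsize satisfies*

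$$\lambda_k\ge\mu\,\frac{-g_k^Td_k}{\|d_k\|^2},\qquad \mu=\min\Big\{\delta,\ \frac{\sigma_1(1-\gamma)}{L}\Big\}. \tag{5}$$

*Proof.* Put $\varphi(t)=f(x_k+td_k)-\gamma t\,g_k^Td_k$, and let $\lambda$ be a rejected trial value. The failure of (3) for $i=k$ means that $\varphi(\lambda)>\varphi(0)$. Let $\tau$ minimize $\varphi$ on $[0,\lambda]$, and put $z=x_k+\tau d_k$.

Since $f(z)\le\varphi(\tau)\le\varphi(0)=f(x_k)$, we have $z\in\mathcal L$. Since $\tau<\lambda$, we have $\varphi'(\tau)\ge0$, that is, $g(z)^Td_k\ge\gamma g_k^Td_k$. Thus A2 gives

$$(1-\gamma)(-g_k^Td_k)\le(g(z)-g_k)^Td_k\le L\lambda\|d_k\|^2 .$$

This is a positive lower bound on all rejected values, so there are finitely many of them because $\sigma_2<1$. The accepted value is either the first trial value or at least $\sigma_1$ times a rejected one, which gives (5). □

**Theorem 1.** *Under Assumption 2.1, Algorithm 2.1 is well defined, and for every iterate $x_k$ that it generates,*

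$$\sum_{j=0}^{k-1}\|g_j\|^2\le\frac{2\,(f(x_0)-f_*)}{\gamma\mu}, \tag{6}$$

*with $\mu$ as in (5). In particular, if the sequence $\{x_k\}$ is infinite, then*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* For each generated iterate put

$$V_k=f(x_k)-\gamma\sum_{j=0}^{k-1}\lambda_jg_j^Td_j .$$

For an accepted step, (3) says exactly that $V_{k+1}\le V_i$ for $i=l(k)$ or $i=k$. In both cases $i\le k$, so by strong induction $V_k\le V_0=f(x_0)$ for every $k$.

As $f(x_k)\le V_k$, every iterate lies in $\mathcal L$. So Lemma 2 applies to every line search, and the algorithm is well defined. By $V_k\le f(x_0)$, (5) and (4),

$$f(x_0)-f_*\ \ge\ -\gamma\sum_{j=0}^{k-1}\lambda_jg_j^Td_j\ \ge\ \gamma\mu\sum_{j=0}^{k-1}\frac{(g_j^Td_j)^2}{\|d_j\|^2}\ \ge\ \frac{\gamma\mu}{2}\sum_{j=0}^{k-1}\|g_j\|^2 .$$

This is (6). For an infinite sequence it shows that $\sum_j\|g_j\|^2$ converges, so $\|g_k\|\to0$. □

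## 3. Numerical remarks

We report no experiments, but the argument has two consequences for computation.

First, suppose that Assumption 2.1 holds and $\varepsilon>0$. A step is taken from $x_j$ only when $\|g_j\|>\varepsilon$. By (6), the algorithm therefore stops after at most

$$\frac{2\,(f(x_0)-f_*)}{\gamma\mu\,\varepsilon^2}$$

steps. This bound does not involve $M$, $\theta_{\min}$ or $\theta_{\max}$. Indeed, the only properties of $l(k)$ and $\theta_k$ used in Section 2 are $0\le l(k)\le k$ and $\theta_k>0$.

Second, the spectral parameter is absent from the proof because it cancels in the algorithm. The vector $\beta_kd_{k-1}$ is unchanged by a positive scaling of $d_{k-1}$. The first trial displacement $-\delta(g_k^Td_k)d_k/\|d_k\|^2$ is unchanged by a positive scaling of $d_k$. The test (3) depends on $\lambda_j$ and $d_j$ only through the products $\lambda_jd_j$. By induction, two runs that differ only in the positive numbers $\theta_k$, and that use the same reduction factors in Step 3, have the same iterates in exact arithmetic.
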